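# Ensemble Selective Classification at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc selective classification can be improved by learning an ensemble of $T$ confidence scorers from $N$ calibration examples. For ensembles trained with the SoftRank-AURC loss, Zhang, Chen, Li and Sun bound the excess area under the risk-coverage curve (AURC) by $\widetilde O(\sqrt{T/N})$ plus a smoothing bias. Their proof assumes that the learned scorer and the comparator have densities bounded by some $L$. We show that this dependence on $T$ is polynomially suboptimal. For the same estimator under the same assumption, with $L$ and the gate temperature fixed, the estimation error is $O(T^{1/4}/\sqrt N)$ for $T\le N^{2/3}$ and $O\big((\log(eT/N^{2/3})/N)^{1/3}\big)$ for larger $T$. Learning therefore succeeds as soon as $N$ dominates $\log T$. A penalized version of the loss attains these rates with no assumption on the learned scorer and no knowledge of $L$. We also prove a lower bound for all learners. At a fixed gate temperature $\beta\le1$, it matches the upper bound up to constants, jointly in $N$, $T$, $L$ and the confidence level, whenever $5\le L\le5\sqrt T$.

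## 1 Introduction

A selective classifier ranks its predictions by a confidence score and withholds the least confident ones. Because the best score varies from task to task, Zhang et al. [1] learn a weighted sum of $T$ softly thresholded base scores. They train it on $N$ calibration examples by minimizing SoftRank-AURC, a smoothed empirical AURC.

Their main theorem has estimation error $\widetilde O(\sqrt{T/N})$, so it is informative only when $N\gg T$. Its proof uses a bound on the score densities, but only to control the smoothing bias. **We show that the density bound also reduces the estimation error, and we determine by how much.** Our contributions are the following.

- **Sharpening** the guarantee for the estimator of [1]. The rate $\sqrt{T/N}$ becomes $T^{1/4}/\sqrt N$, and for large $T$ it becomes a cube-root rate that is logarithmic in $T$ (Thm. 2).
- **Removing** the assumption on the learned scorer by a data-dependent penalty (Thm. 3). Without the penalty, SoftRank-AURC can be inconsistent for every choice of its rank temperature (Sec. 4).
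- **Proving** a matching lower bound, which identifies the minimax rate (Thm. 4 and Cor. 5).

## 2 Technical Background & Related Work

**Basic setup and evaluation metric.** The classifier is fixed. Set $\eta=1$ if it misclassifies $x$ and $\eta=0$ otherwise. Let $P$ be the law of $(x,\eta)$, and let $P_N$ be the empirical law of $N$ independent draws. For a scorer $S$, a law $\nu$ and a coverage $u\in(0,1)$, define
$$\tau_\nu(u)=\inf\{z:\nu(S>z)\le u\},\qquad e_\nu(u)=\nu(\eta=1\mid S=\tau_\nu(u)),\qquad E_\nu(u)=\int_0^ue_\nu .$$
Thus $E_\nu(u)$ is the error mass accepted at coverage $u$ when ties are broken at random. It is nondecreasing and 1-Lipschitz, and
$$\nu(S>\tau_\nu(u))\le u\le\nu(S\ge\tau_\nu(u)),\qquad E_\nu(\nu(S>z))=\nu(S>z,\eta=1).\tag{2.1}$$
The evaluation metric is $\mathrm{AURC}(S)=A_P(S)$, where
$$A_\nu(S)=\int_0^1\frac{E_\nu(u)}u\,du=-\int_0^1e_\nu(u)\log u\,du.\tag{2.2}$$
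Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**AURC estimation and learning.** Franc et al. [2] learn scorers through a pairwise proxy for AURC. Zhou et al. [3] give the logarithmic form in Eq. (2.2) and study estimation for a fixed scorer. Clémençon et al. [4] prove uniform bounds for smooth rank criteria in terms of VC dimension. The closest result is [1, Thm. 2]. In the notation of Sec. 3, its proof gives excess AURC of order
$$\log(eN)\sqrt{\frac{T\log(eN/(\bar\beta\kappa))+\log(2/\delta)}N}+\Psi(L\kappa),\tag{2.3}$$
where $L$ bounds the densities of the learned scorer and of the comparator.

**Convex combinations and chaining.** Approximating a convex combination by sampling its terms is Maurey's method [5]. It underlies the margin bounds of Schapire et al. [6] and their recent tight forms [7]. Koltchinskii and Panchenko [8] obtain the rate $N^{-1/4}$ for margin distributions over Donsker classes, in Lévy distance. Audibert and Bousquet [9] combine chaining with randomized approximation.

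The closest technique is that of Bartl and Mendelson [10]. They bound the uniform deviation of distribution functions through Talagrand's $\gamma_1$ functional, up to a logarithm. Their classes have subexponential increments and a density bound for every member. We use the same basic mechanism: under a density bound, the variance of a link between level sets is linear in the length of the link. Our class satisfies neither of their assumptions in general. Moreover, integrating a supremum bound against $du/u$ would lose another logarithm. We avoid that loss by controlling many separated thresholds together.

## 3 Our Method: Regularity-Aware Ensemble Learning

### 3.1 Problem formulation

As in [1], the base scorers $s_1,\dots,s_T:\mathcal X\to(0,1)$ are fixed. For a gate temperature $\beta>0$, put $g_{t,\gamma}=\tanh((s_t-\gamma)/\beta)$ and
$$\mathcal S=\Big\{\sum_{t=1}^T\omega_tg_{t,\gamma_t}:\ \omega_t\ge0,\ \sum_t\omega_t\le1,\ \gamma_t\in[0,1]\Big\}.$$
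With the logistic function $\sigma$ and a rank temperature $\kappa>0$, the SoftRank-AURC loss is
$$\mathcal L_A(S)=-\frac1N\sum_{i=1}^N\eta_i\log\widehat q_i,\qquad \widehat q_i=\frac1N\sum_{j=1}^N\sigma\Big(\frac{S(x_j)-S(x_i)}\kappa\Big).$$
Fix $\delta\in(0,1)$ and write
$$\zeta=\log(e/\delta),\qquad a=8(\zeta/N)^{3/4},\qquad\bar\beta=\min\{\beta,1\},\qquad B=\log(e/\bar\beta).$$

The class $\mathcal S$ is closed under shrinking, so no single density bound holds on all of it. We therefore track the bound scorer by scorer.

**Definition 1 (Regularity).** *Let $L(S)$ be the least $L\in[1,\infty]$ such that $P(S\in I)\le L|I|$ for all closed intervals $I$. Let $\widehat L(S)$ be the least $L\in[1,\infty]$ such that $P_N(S\in I)\le L|I|+a$ for all closed intervals $I$. The value is $\infty$ when no finite $L$ works.*

### 3.2 The rate function and our algorithm

**The rate function.** Let $H(k)=\min\{k,T\}\,(1+|\log(T/k)|)$ for $k>0$. This is the familiar entropy bound for the convex hull of $T$ functions at accuracy $k^{-1/2}$. For $L\ge1$, define
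$$\rho(L)=\sup_{0<b\le1}\min\Big\{b,\sqrt{bH(L^2/b^2)/N}\Big\},\qquad\rho(\infty)=1.\tag{3.1}$$
By Lem. 7, $\rho(L)\asymp\min\{1,\rho_0(L)\}$, where
$$\boxed{\rho_0(L)=\begin{cases}\sqrt{T\log(eL^2/T)/N},&T\le L^2,\\[2pt] \sqrt{L\sqrt T/N},&L^2\le T\le(LN)^{2/3},\\[2pt] \Big(\dfrac{L^2}N\log\dfrac{eT}{(LN)^{2/3}}\Big)^{1/3},&T\ge\max\{L^2,(LN)^{2/3}\}.\end{cases}}\tag{3.2}$$
Let $\Psi(r)=r\log(e/r)$ for $r\le1$ and $\Psi(r)=1$ otherwise. Our estimation error and total error are
$$\varepsilon(L)=\sqrt B\,\rho(L)+\sqrt{\zeta/N},\qquad\mathfrak E(L)=\varepsilon(L)+\Psi(L\kappa).$$

**The estimators.** The estimator of [1] is $\widehat S\in\operatorname{argmin}_{\mathcal S}\mathcal L_A$. Our penalized estimator $\widetilde S$ is any scorer that minimizes
$$\mathcal L_A(S)+\lambda\,\mathfrak E(\widehat L(S))\tag{3.3}$$
over $\mathcal S$ to within $1/N$. This is structural risk minimization over a data-dependent hierarchy, in the spirit of [11]. The penalty is computed from the sorted calibration scores $S_{(1)}\le\dots\le S_{(N)}$, with $0/0=0$:
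$$\widehat L(S)=\max\Big\{1,\ \max_{i<j}\frac{[(j-i+1)/N-a]_+}{S_{(j)}-S_{(i)}}\Big\}.$$

### 3.3 Theoretical analysis

Below, $C_0$ and $c$ are positive absolute constants. The proofs are in App. B.

**Theorem 2 (Generalization of SoftRank-AURC).** *For all $P$ and $\beta,\kappa>0$, with probability at least $1-\delta$, every minimizer $\widehat S$ and every $S\in\mathcal S$ satisfy*
$$\mathrm{AURC}(\widehat S)\le\mathrm{AURC}(S)+2C_0\Big[\sqrt B\,\rho(L)+\sqrt{\frac{\log(e/\delta)}N}+\Psi(L\kappa)\Big],\qquad L=\max\{L(S),L(\widehat S)\}.$$

**Theorem 3 (Oracle inequality without regularity of the output).** *Let $\lambda\ge C_0$. For all $P$ and $\beta,\kappa>0$, with probability at least $1-2\delta$,*
$$\mathrm{AURC}(\widetilde S)\le\inf_{S\in\mathcal S}\big\{\mathrm{AURC}(S)+9\lambda\,\mathfrak E(L(S))\big\}+\frac2N.$$

For the lower bound, take $\mathcal X=(0,1)^T$ and let $s_t$ be the $t$-th coordinate. A learner may be randomized and may output any measurable scorer.

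**Theorem 4 (Lower bound).** *Let $T\ge2$, $\beta\le1$, $L\ge5$ and $\delta\le1/8$. For every learner there are a law $P$ and a scorer $S^*\in\mathcal S$ such that $L(S^*)\le L$, $S^*$ minimizes AURC among all measurable scorers, and the learner's output $S'$ satisfies, with probability at least $\delta$,*
$$\mathrm{AURC}(S')-\mathrm{AURC}(S^*)\ge c\min\Big\{1,\ \rho\big(\min\{L,\sqrt T\}\big)+\sqrt{\zeta/N}\Big\}.$$

**Corollary 5 (Minimax rate).** *Let $T\ge2$, $\beta\le1$, $5\le L\le5\sqrt T$ and $\delta\le1/16$. Consider the smallest excess AURC over $\{S\in\mathcal S:L(S)\le L\}$ that a learner can guarantee with probability $1-\delta$ under every $P$ for which this set is nonempty. Up to factors depending only on $\beta$, it equals*
$$\min\big\{1,\ \rho_0(L)+\sqrt{\log(e/\delta)/N}\big\}.$$
*The penalized estimator with $\lambda=C_0$ and any $\kappa\le1/N$ attains it without knowing $L$.*

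For fixed $\beta$, these results have three implications.

1. Thm. 2 is never worse than Eq. (2.3), up to constants. Indeed, Eq. (2.3) is vacuous unless $L\kappa\le1$, and then $\log L\le\log(1/\kappa)$. When $T\gg L^2$, the estimation error improves by a factor of at least order $(T/L^2)^{1/4}$.
2. Suppose $5\le L\le\sqrt T$ and $\beta\le1$. The calibration size needed for a small excess $\Delta$ at constant confidence has order $L\sqrt T/\Delta^2$ if $\Delta\le L/\sqrt T$. Otherwise it has order $L^2\log(eT\Delta^2/L^2)/\Delta^3$. The previous bound was $\widetilde O(T/\Delta^2)$.
3. For a given $L$, the estimation error does not depend on $\kappa$. In Thm. 3, the smoothing bias can thus be made negligible at no statistical cost.

## 4 A Worked Example

Thm. 2 and [1, Thm. 2] both depend on the regularity of the output. The following example shows that this dependence cannot be removed for the unpenalized loss.

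**Proposition 6 (Collapse).** *Let $T=\beta=1$. Let $s_1$ be a mixture of the uniform laws on $[0.1,0.2]$, $[0.7,0.8]$ and $[0.8,0.9]$, with weights $0.5$, $0.1$ and $0.4$. Let $\eta=1$ exactly on the middle interval. With probability tending to one as $N\to\infty$, the only minimizer of $\mathcal L_A$ is $S=0$, for all $\kappa>0$ simultaneously. Its AURC is $0.1$, whereas every nonzero $S\in\mathcal S$ has $L(S)<\infty$ and AURC below $0.081$.*

*Proof.* Let $S=\omega g_{1,\gamma}$ with $\omega>0$. Its slope in $s_1$ lies in $[0.4\omega,\omega]$, because $\operatorname{sech}^21>0.4$. Hence $L(S)<\infty$ and $\mathrm{AURC}(S)=-\int_{0.4}^{0.5}\log u\,du<0.081$.

Let $n_1,n_2,n_3$ count the sample points in the three intervals. From $-\log(2q)\ge1-2q$ we get
$$\mathcal L_A(S)-\mathcal L_A(0)\ge\frac1{N^2}\sum_{i,j}\eta_i\tanh\frac{S(x_i)-S(x_j)}{2\kappa}\ge\frac{n_2(n_1-n_3)}{N^2}\tanh\frac{0.1\omega}\kappa .$$
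For the second inequality, pairs within the middle interval cancel. The score difference is at least $0.2\omega$ when $j$ is in the lowest interval, and at least $-0.2\omega$ when $j$ is in the highest. Finally, $n_2>0$ and $n_1>n_3$ with probability tending to one. ∎

By Thm. 3, the penalized estimator with $\kappa=1/N$ is consistent on this example.

## 5 Conclusion

Under a density bound, the number of parameters overstates the cost of learning an ensemble of confidence scorers. The required calibration size grows like $\sqrt T$ at high accuracy and like $\log T$ at fixed accuracy. SoftRank-AURC attains these rates whenever its output is regular, and a penalty computed from the sorted scores removes that condition.

## 6 Limitations

The upper and lower bounds differ by the factor $\sqrt B$. For $L\gg\sqrt T$ they also differ by $\sqrt{\log(eL^2/T)}$, and in that range our improvement over Eq. (2.3) is only logarithmic. The constants, including the penalty weight $C_0$, are not optimized. Like [1], we analyze global minimizers of a nonconvex objective with fixed base scorers. We report no experiments.

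## References

[1] S. Zhang, C. Chen, G. Li, and J. Sun, "Ensemble selective classification," *NeurIPS*, 2026.

[2] V. Franc, D. Prusa, and V. Voracek, "Optimal strategies for reject option classifiers," *JMLR*, vol. 24, 2023.

[3] H. Zhou, J. Van Landeghem, T. Popordanoska, and M. B. Blaschko, "A novel characterization of the population area under the risk coverage curve (AURC) and rates of finite sample estimators," *ICML*, 2025.

[4] S. Clémençon, M. Limnios, and N. Vayatis, "Concentration inequalities for two-sample rank processes with application to bipartite ranking," arXiv:2104.02943, 2021.

[5] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[6] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Annals of Statistics*, vol. 26, 1998.

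[7] K. G. Larsen and N. Schalburg, "Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets," arXiv:2511.20407, 2025.

[8] V. Koltchinskii and D. Panchenko, "Empirical margin distributions and bounding the generalization error of combined classifiers," *Annals of Statistics*, vol. 30, 2002.

[9] J.-Y. Audibert and O. Bousquet, "Combining PAC-Bayesian and generic chaining bounds," *JMLR*, vol. 8, 2007.

[10] D. Bartl and S. Mendelson, "A uniform Dvoretzky–Kiefer–Wolfowitz inequality," arXiv:2312.06442, 2023.

[11] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony, "Structural risk minimization over data-dependent hierarchies," *IEEE Transactions on Information Theory*, vol. 44, 1998.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Technical Details of the Proposed Method

### A.1 Properties of the Rate Function

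**Lemma 7.**

*(i) $H(k)$ is nondecreasing, $H(k)/k$ is nonincreasing, and $H(k)\ge\log(ek)$. The functions $\rho,\varepsilon,\mathfrak E$ are nondecreasing, and multiplying $L$ by $r\ge1$ multiplies each by at most $r$.*

*(ii) If $2^{-n}>\rho(L)$, then the numbers $\sqrt{2^{-\ell}H(L^24^\ell)/N}$, $0\le\ell\le n$, are each at most $\rho(L)$, and their sum is $\lesssim\rho(L)$.*

*(iii) $\rho(L)\asymp\min\{1,\rho_0(L)\}$. If $L^2\le T$, some $b\in[L/\sqrt T,1]$ attains the supremum in Eq. (3.1) up to an absolute constant.*

*Proof.* (i) The two monotonicity claims for $H$ follow by differentiation. For $k\le T$ we have $H(k)\ge k\ge\log(ek)$. For $k>T$ we have $H(k)\ge T+\log(k/T)\ge\log(ek)$. The remaining claims follow from $H(r^2k)\le r^2H(k)$ and the monotonicity and concavity of $\Psi$.

(ii) Let $\chi(v)=(1+v)e^{-v/2}$. On $[0,\infty)$ we have $\chi\le2$ and $\chi(v+v')\le\chi(v)\chi(v')$. For $k=L^2/b^2$,
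$$bH(k)=L\sqrt T\,\chi(|\log(k/T)|).\tag{A.1}$$
The bound on each term follows from Eq. (3.1), since $2^{-\ell}>\rho(L)$. Split the terms according to the side of $T$ on which $L^24^\ell$ lies. On either side, the term $j$ steps from the one nearest $T$ is at most $\sqrt{\chi(j\log4)}\,\rho(L)$. These factors are summable.

(iii) If $T\le L^2$, then $bH(L^2/b^2)=bT\log(eL^2/(Tb^2))\le2H(L^2)$. So $b=1$ is optimal up to a constant.

If $L^2\le T\le(LN)^{2/3}$, Eq. (A.1) gives the upper bound, and $b=L/\sqrt T$ gives the lower bound.

In the last case, put $\Lambda=\log(eT/(LN)^{2/3})$, $b_0=(L^2\Lambda/N)^{1/3}$ and $k_0=L^2/b_0^2\le T$. Then
$$H(k_0)=k_0\big(\Lambda+\tfrac23\log\Lambda\big)\in[Nb_0,2Nb_0].$$
If $b_0\le1$, choosing $b=b_0$ gives $\rho\ge b_0$. For $b\ge b_0$, Eq. (A.1) gives $bH(L^2/b^2)\le2b_0H(k_0)$, so $\rho\le2b_0$. If $b_0>1$, then $H(L^2)\ge H(k_0)>N$, and $b=1$ gives $\rho=1$. ∎

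### A.2 Empirical Regularity of a Fixed Scorer

**Lemma 8.** *For each fixed $S$, we have $\widehat L(S)\le8L(S)$ with probability at least $1-\delta$.*

*Proof.* We may assume $L=L(S)<\infty$ and $\zeta\le N$. Put $a'=a/8\le1$ and $M=\lceil1/a'\rceil\le2/a'$. Transform $S$ by its distribution function, and cut $[0,1]$ into $M$ equal cells.

Each cell count $X$ satisfies $\mathbb Ee^X\le e^{(e-1)Na'}$. So with probability at least $1-\delta$, every count is at most
$$(e-1)Na'+\log(M/\delta)\le(e-1)Na'+\zeta+\tfrac3eN^{1/4}\le4Na'.$$
The last step uses $Na'\ge\max\{\zeta,N^{1/4}\}$. The image of an interval $I$ meets at most $ML|I|+2$ cells. Hence $P_N(S\in I)\le8L|I|+8a'$. ∎

### A.3 Random Approximation of an Ensemble

The next lemma applies Maurey's sampling to a multiscale expansion of the gates.

**Lemma 9.** *For each integer $p\ge0$ there is a countable family $\mathcal A_p$ of functions with values in $2^{-p}\mathbb Z\cap[-1,1]$, with code lengths $c_p$ satisfying $\sum_{F\in\mathcal A_p}e^{-c_p(F)}\le1$, such that the following holds. Every $S\in\mathcal S$ has a random approximant $F_p\in\mathcal A_p$ with*
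$$\mathbb E\,c_p(F_p)\lesssim BH(4^p),\qquad\Pr\big(2^p|F_p(x)-S(x)|\ge v+1\big)\le2e^{-v^2/8}\quad\text{for all }x\text{ and }v\ge0.$$

*Proof.* Let $k=4^p$ and $r=\min\{k,T\}$. Let $J\ge0$ be the least integer with $r4^J\ge k$. For $j\ge0$, let $\gamma_{t,j}$ be $\gamma_t$ rounded down to a multiple of $\bar\beta2^{-J-j}$. If $k\le T$, set $\omega_t^0=0$. Otherwise let $\omega_t^0$ be $\omega_t$ rounded down to a multiple of $2^{-J}/T$. Define
$$S^0=\sum_t\omega^0_tg_{t,\gamma_{t,0}},\qquad\psi_{t,0}=g_{t,\gamma_{t,0}},\qquad\psi_{t,j}=2^{J+j}(g_{t,\gamma_{t,j}}-g_{t,\gamma_{t,j-1}})\quad(j\ge1).$$
Since $|\partial_\gamma g_{t,\gamma}|\le1/\bar\beta$, all $|\psi_{t,j}|\le1$. Given $(t,j)$, the function $\psi_{t,j}$ is determined by $\gamma_{t,j}$, which has at most $2^{J+j+1}/\bar\beta$ possible values. Moreover,
$$S=S^0+2^{1-J}\sum_{t,j}\pi_{t,j}\psi_{t,j},\qquad\pi_{t,0}=2^{J-1}(\omega_t-\omega^0_t),\quad\pi_{t,j}=2^{-j-1}\omega_t\quad(j\ge1),$$
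and $\sum_t\pi_{t,j}\le2^{-j-1}$ for every $j\ge0$.

Draw $r$ independent functions, choosing $\psi_{t,j}$ with probability $\pi_{t,j}$ and the zero function with the remaining probability. Add $2^{1-J}$ times their average to $S^0$. Clip the result to $[-1,1]$ and round it to the grid, obtaining $F_p$. Hoeffding's inequality and $r4^J\ge4^p$ give the tail bound.

Describe $F_p$ in three parts.

- If $k>T$, specify $S^0$. This has length $\log\binom{T2^J+T}{T}+T\log(2^{J+1}/\bar\beta)\lesssim T(B+J)$.
- Specify the multiset of sampled indices $t$, using $t=0$ for the zero function. This has length $\log\binom{T+r}r\le r\log(2eT/r)$.
- For each draw with $t\ge1$, in order of $t$, specify $j$ and $\gamma_{t,j}$. This has length $(j+1)\log2+\log(2^{J+j+1}/\bar\beta)$.

These lengths satisfy Kraft's inequality. Let $\mathcal A_p$ consist of all functions described in this way, and let $c_p$ be the shortest description length. Its expectation is $\lesssim r(B+J+\log(T/r))\lesssim BH(k)$. ∎

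## B Proofs for Theoretical Results

The upper bounds rest on two estimates. Lem. 10 compares the population and empirical AURC. Lem. 11 compares the empirical AURC with the SoftRank loss. Each needs regularity under only one of $P$ and $P_N$.

### B.1 Proof of Theorems 2 and 3 (oracle inequalities)

By Lems. 10 and 11, with probability at least $1-\delta$,
$$|\mathcal L_A(S)-\mathrm{AURC}(S)|\le C_0\,\mathfrak E\big(\min\{L(S),\widehat L(S)\}\big)\qquad\text{for all }S\in\mathcal S.\tag{B.1}$$
When $\varepsilon\ge1/8$, we use $|A_P-A_{P_N}|\le1$ in place of Lem. 10. Applying Eq. (B.1) to $\widehat S$ and to $S$, and using $\mathcal L_A(\widehat S)\le\mathcal L_A(S)$, proves Thm. 2.

For Thm. 3, choose a nonrandom $S$ within $1/N$ of the infimum in the statement. With probability at least $1-2\delta$, both Eq. (B.1) and the conclusion of Lem. 8 hold. Then, by Lem. 7(i),
$$\begin{aligned}\mathrm{AURC}(\widetilde S)&\le\mathcal L_A(\widetilde S)+\lambda\mathfrak E(\widehat L(\widetilde S))\\&\le\mathcal L_A(S)+\lambda\mathfrak E(8L(S))+1/N\\&\le\mathrm{AURC}(S)+9\lambda\mathfrak E(L(S))+1/N.\qquad∎\end{aligned}$$

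### B.2 Proof of Lemma 10 (uniform deviation)

For $y\in\{0,1\}$, write $\Delta_y(F,z)=(P_N-P)(F>z,\eta=y)$.

**Lemma 10.** *With probability at least $1-\delta$, the following holds for all $S\in\mathcal S$, $L\ge1$ and $\nu\in\{P,P_N\}$. Suppose that $\varepsilon=\varepsilon(L)<1/8$ and that $\nu(S\in I)\le L|I|+a$ for all closed intervals $I$. Then $D(u)=\sum_y|\Delta_y(S,\tau_\nu(u))|$ satisfies*
$$\int_{4\varepsilon}^1\frac{D(u)}u\,du\lesssim\varepsilon,\qquad\text{and}\qquad|A_P(S)-A_{P_N}(S)|\lesssim\varepsilon.$$

*Proof.* **Step 1: the event.** For integers $0\le i\le p$ and $m\ge1$, set
$$K=BH(4^p)+\zeta+m(p+1),\qquad\theta=\tfrac12\min\big\{1,\sqrt{2^iK/N}\big\},\qquad\Gamma(p,m,i)=\sqrt{2^{-i}K/N}+K/N.$$
Then
$$\theta2^{-i}+K/(\theta N)\lesssim\Gamma(p,m,i).\tag{B.2}$$
Fix a bounded function $g$ and a number $c'\ge0$. Apply Markov's inequality to $e^{\theta NP_Ng}$ and use $e^v-1-v\le v^2e^{|v|}/2$. With probability at least $1-\delta e^{-c'}$,
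$$(P_N-P)g\le\tfrac\theta2P[g^2e^{|g|/2}]+\frac{c'+\zeta}{\theta N}.$$
We apply this for all $p,m,i$, all $F\in\mathcal A_p$ and $F'\in\mathcal A_{p+1}$, and all functions of the forms
$$\pm\mathbb I\{\eta=y,F>z\}\quad(\text{with }m=1),\qquad\mathbb I\{\eta=y\}\sum_{j=1}^m\pm\big(\mathbb I\{F'>z_j\}-\mathbb I\{F>z_j\}\big).$$
Because $F$ and $F'$ are grid-valued, each threshold has at most $2^{p+3}$ distinguishable positions. Take $c'=c_p(F)+C(p+1)$ for the first form and $c'=c_p(F)+c_{p+1}(F')+Cm(p+1)$ for the second. For a large absolute $C$, the weights $e^{-c'}$ sum to at most one over all choices.

Let $M(x)$ count the indices $j$ with $\mathbb I\{F'(x)>z_j\}\ne\mathbb I\{F(x)>z_j\}$. With probability at least $1-\delta$, for all the above choices simultaneously,
$$|\Delta_y(F,z)|\le\theta P(F>z,\eta=y)+\frac{c'+\zeta}{\theta N},\tag{B.3}$$
$$\sum_{j=1}^m|\Delta_y(F',z_j)-\Delta_y(F,z_j)|\le\theta P[M^2e^M]+\frac{c'+\zeta}{\theta N}.\tag{B.4}$$
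Fix a sample in this event, and then fix $S,L,\nu$. From now on, $\mathbb E$ and $\Pr$ refer only to the approximants of $S$ from Lem. 9. For these approximants, $\mathbb E(c'+\zeta)\lesssim K$.

**Step 2: the scales.** Round $L$ up to a power of two, $L=2^{p_0}$, and redefine $\varepsilon$ accordingly. This at most doubles $\varepsilon$. Choose $n$ with $\varepsilon<2^{-n}\le2\varepsilon$. For the first claim it suffices to bound $\int_{2^{-n}}^1D(u)\,du/u$. Put
$$S_\ell=F_{p_0+\ell},\qquad h_\ell=2^{-\ell}/L,\qquad H_\ell=BH(L^24^\ell)+\zeta.$$
Lem. 7 gives
$$\frac{H_\ell}N\le2^\ell\varepsilon^2\quad(\ell\le n),\qquad\sum_{\ell\le n}\Big(\sqrt{\frac{2^{-\ell}H_\ell}N}+\frac{H_\ell}N\Big)\lesssim\varepsilon,\qquad\frac{H_{n+d}}N\le4^d\varepsilon\quad(d\ge0).\tag{B.5}$$
We also use the following three facts.

- $p_0+\ell+1\le(\ell+1)H_0\le(\ell+1)N\varepsilon^2$, because $H(k)\ge\log(ek)$.
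- $\Gamma(p_0+i,1,i)\lesssim2^{-i}$ for $i\le n$, because then $K\le2H_i\le2N2^{-i}$.
- $a\le8\varepsilon^{3/2}\le8\cdot2^{-\ell}$ for $\ell\le3n/2$.

Finally, put $R_\ell=\max\{|S_\ell-S|,|S_{\ell+1}-S|\}/h_\ell$. For each $x$ we have $\Pr(R_\ell(x)\ge v+1)\le4e^{-v^2/8}$.

**Step 3: upper tails under both laws.** Write $\tau=\tau_\nu$. Set $\tau_0=-1$, and $\tau_i=\tau(2^{-i})$ for $1\le i<n$. We claim that both $\mu=P$ and $\mu=P_N$ satisfy
$$\mu(S\ge\tau_i-rh_i)\lesssim(1+r)2^{-i}\qquad\text{for all }r\ge0.\tag{B.6}$$
First note that any $\mu$ satisfying Eq. (B.6) also satisfies, for every $\ell$,
$$\mathbb E\,\mu\big[e^{5R_\ell}\,\mathbb I\{S\ge\tau_i-(r+R_\ell)h_i\}\big]\lesssim(1+r)2^{-i}.\tag{B.7}$$
Indeed, splitting according to $\lfloor R_\ell\rfloor=j$ and using Fubini's theorem bounds the left side by a constant times $\sum_{j\ge0}e^{5j-(j-1)^2/8}(2+r+j)2^{-i}$.

The claim is trivial for $i=0$. For $\mu=\nu$, the left side of Eq. (B.6) is at most $2^{-i}+r2^{-i}+a$, as required.

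For the other law $\mu$, put $z=\tau_i-(r+6)h_i$. Since $\Pr(R_i(x)<6)\ge1/2$,
$$\mu(S\ge\tau_i-rh_i)\le2\,\mathbb E\mu(S_i>z)\lesssim\mathbb E\nu(S_i>z)+\Gamma(p_0+i,1,i)\lesssim(1+r)2^{-i}.$$
The middle inequality follows from Eq. (B.3), which compares $P$ and $P_N$ in either direction because $\theta\le1/2$. The last inequality uses Eq. (B.7) for $\nu$. Hence Eqs. (B.6) and (B.7) hold for both laws.

**Step 4: one block of coverages.** Fix $0\le i<n$. Let $U_i=(2^{-i-1},2^{-i})$, and let $\operatorname{av}_i$ denote the average over $u\in U_i$. On this block we chain from level $i$ to level
$$\ell_i=n+\lfloor(n-i)/2\rfloor\le3n/2 .$$
Thus the chain runs further at larger coverages. Suppressing the threshold $\tau(u)$, we have
$$|\Delta_y(S)|\le|\Delta_y(S_i)|+\sum_{\ell=i}^{\ell_i-1}|\Delta_y(S_{\ell+1})-\Delta_y(S_\ell)|+|\Delta_y(S)-\Delta_y(S_{\ell_i})|.\tag{B.8}$$
Since $\tau(u)\ge\tau_i$, Eqs. (B.2), (B.3) and (B.7) bound the expectation of the first term by a constant times $\Gamma(p_0+i,1,i)$.

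For $i\le\ell\le\ell_i$, put $m=2^{\ell-i}$. For an offset $v\in(0,1)$, put
$$u_j=2^{-i-1}+(j-v)2^{-\ell-1},\qquad z_j=\tau(u_j),\qquad j=1,\dots,m.$$
Averaging over $j$ and $v$ is the same as applying $\operatorname{av}_i$.

If a closed interval $I$ contains $z_j$ and $z_{j'}$, then Eq. (2.1) gives $\nu(S\in I)\ge|u_j-u_{j'}|$. So at most $1+2^{\ell+1}(L|I|+a)$ indices $j$ have $z_j\in I$.

A threshold that separates two of the values $S(x),S_\ell(x),S_{\ell+1}(x)$ lies within $R_\ell(x)h_\ell$ of $S(x)$. The number of such indices $j$ is therefore at most
$$(17+4R_\ell)\,\mathbb I\{S\ge\tau_i-R_\ell h_i\}.\tag{B.9}$$
For $F=S_\ell$ and $F'=S_{\ell+1}$, Eq. (B.7) now gives $\mathbb EP[M^2e^M]\lesssim2^{-i}$. By Eqs. (B.2) and (B.4), the $\ell$-th link in Eq. (B.8) has expected average $\lesssim\Gamma(p_0+\ell,m,i)/m$.

For the last term in Eq. (B.8), take $\ell=\ell_i$. Its sum over $j$ is at most the integral of Eq. (B.9) against $P+P_N$. By Eq. (B.7), its expected average is $\lesssim2^{-i}/m=2^{-\ell_i}$.

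The first term has the same bound as the link $\ell=i$. Consequently,
$$\int_{U_i}\frac{D(u)}u\,du\le\operatorname{av}_iD\lesssim2^{-\ell_i}+\sum_{\ell=i}^{\ell_i-1}2^{i-\ell}\,\Gamma(p_0+\ell,2^{\ell-i},i).\tag{B.10}$$

**Step 5: summing the blocks.** We have $\sum_i2^{-\ell_i}\lesssim2^{-n}\lesssim\varepsilon$. By Step 2, the $(i,\ell)$ summand in Eq. (B.10) is at most
$$2^{(i-\ell)/2}\sqrt{\frac{2^{-\ell}H_\ell}N}+2^{i-\ell}\frac{H_\ell}N+\sqrt{(\ell+1)2^{-\ell}}\,\varepsilon+(\ell+1)\varepsilon^2.$$
The last two terms, summed over $i\le\ell\le3n/2$, contribute $\lesssim\varepsilon+n^3\varepsilon^2\lesssim\varepsilon$.

For the first two terms, sum over $i$ first. The levels $\ell\le n$ contribute $\lesssim\varepsilon$ by Eq. (B.5). A level $\ell=n+d$ with $d\ge1$ occurs only when $d<(n-i)/2$, that is, when $\ell-i>3d$. By Eq. (B.5), it contributes at most a constant times
$$2^{-3d/2}\,2^{d/2}\varepsilon+2^{-3d}\,4^d\varepsilon=2^{1-d}\varepsilon.$$
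This is summable over $d$, which proves the first claim.

**Step 6: passing to AURC.** Return to the original $L$ and $\varepsilon$, and let $\mu$ be the law other than $\nu$. Put $u_0=\nu(S>\tau(u))$ and $u_1=\mu(S>\tau(u))$. Atoms of $S$ have $\nu$-mass at most $a$, so Eq. (2.1) gives
$$|u-u_0|\le a,\qquad|u_0-u_1|\le D(u),\qquad|E_\nu(u_0)-E_\mu(u_1)|\le D(u).$$
Both curves are 1-Lipschitz, so $|E_\nu(u)-E_\mu(u)|\le2a+2D(u)$. This difference is also at most $u$. Therefore
$$|A_P(S)-A_{P_N}(S)|\le4\varepsilon+2a\log\frac1{4\varepsilon}+2\int_{4\varepsilon}^1\frac{D(u)}u\,du\lesssim\varepsilon,$$
where we used $a\le8\varepsilon^{3/2}$. ∎

### B.3 Proof of Lemma 11 (smoothing error)

**Lemma 11.** *On the event of Lem. 10, for all $S\in\mathcal S$ and $\kappa>0$,*
$$|\mathcal L_A(S)-A_{P_N}(S)|\lesssim\mathfrak E(L),\qquad L=\min\{L(S),\widehat L(S)\}.$$

*Proof.* Write $\widehat\tau=\tau_{P_N}$ and
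$$q(u)=\int_0^1\sigma\Big(\frac{\widehat\tau(v)-\widehat\tau(u)}\kappa\Big)dv,\qquad w(u)=\int_0^1e^{-|\widehat\tau(v)-\widehat\tau(u)|/\kappa}\,dv.$$
Then $\mathcal L_A(S)=-\int_0^1e_{P_N}(u)\log q(u)\,du$, and $q$ is nondecreasing. Splitting the integral for $q$ at $v=u$ gives $q(u)\ge u/2$ and $|q(u)-u|\le w(u)$.

In particular $0\le\mathcal L_A\le2$. We may therefore assume that $\varepsilon=\varepsilon(L)$ and $L\kappa$ are below a small absolute constant.

For $0<b\le1/2$, let $\Theta=\int_b^1w(u)\,du/u$. On $(b,1)$ we have $|\log(q(u)/u)|\le2w(u)/u$. Averaging over $(b,2b)$ gives $q(b)\le2b+2\Theta$. Hence on $(0,b)$ we have $|\log(q(u)/u)|\le\log((2b+2\Theta)/u)$. Integrating these two bounds yields
$$|\mathcal L_A(S)-A_{P_N}(S)|\le\int_0^1|\log(q(u)/u)|\,du\le2b+3\Theta.\tag{B.11}$$

**Case $L=\widehat L(S)$.** Here
$$w(u)=\int_0^\infty e^{-v}P_N\big(|S-\widehat\tau(u)|\le\kappa v\big)\,dv\le2L\kappa+a.$$
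Taking $b=\varepsilon+L\kappa$ gives $\Theta\le2\Psi(L\kappa)+a\log(1/\varepsilon)\lesssim\mathfrak E(L)$.

**Case $L=L(S)$.** The function $Q(z)=P(S>z)$ is $L$-Lipschitz. Put
$$r(u)=Q(\widehat\tau(u)),\qquad d(u)=|r(u)-u|,\qquad G(v)=P_N(Q(S)\le v)=\mathrm{Leb}\{u:r(u)\le v\}.$$
The function $r$ is nondecreasing. We have $\{Q(S)<v\}\subseteq\{S>\tau_P(v)\}\subseteq\{Q(S)\le v\}$. So $|G(v)-v|\le D(v)$ for all but finitely many $v$, where $D$ is defined with $\nu=P$.

Averaging over $(4\varepsilon,8\varepsilon)$ and using Lem. 10 gives $G(4\varepsilon)\lesssim\varepsilon$. Thus, for an absolute $C_1\ge1$,
$$\int_0^1\frac{|G(v)-v|}{v+4\varepsilon}\,dv\le C_1\varepsilon.$$
Take $b=144C_1\varepsilon+L\kappa$. By Fubini's theorem and the monotonicity of $r$,
$$W:=\int_0^1\frac{|G(v)-v|}{v+b}\,dv=\int_0^1\Big|\int_u^{r(u)}\frac{dv}{v+b}\Big|\,du,\qquad W\le C_1\varepsilon\le\frac b{144}.\tag{B.12}$$
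For $v$ strictly between $u$ and $r(u)$, monotonicity gives $|G(v)-v|\ge|v-u|$. Hence
$$W\ge\frac{d(u)^2}{2(u+d(u)+b)}.$$
If $d(u)>(u+b)/8$, the right side would exceed $d(u)/18>b/144$. Therefore $d(u)\le(u+b)/8$ for all $u$. Eq. (B.12) then gives $\int_0^1d(u)\,du/(u+b)\le9W/8$.

Next, $L|\widehat\tau(v)-\widehat\tau(u)|\ge|v-u|-d(u)-d(v)$. This is at least $|v-u|/2$ unless $|v-u|\le4\max\{d(u),d(v)\}$. So
$$w(u)\le4L\kappa+8d(u)+\mathrm{Leb}\{v:|v-u|\le4d(v)\}.$$
In the last set, $u+b\ge(v+b)/2$. Integrating over $u$ gives
$$\Theta\le2\int_0^1\frac{w(u)}{u+b}\,du\le8L\kappa\log(1+1/b)+48\int_0^1\frac{d(u)}{u+b}\,du\lesssim\mathfrak E(L).$$
In both cases, Eq. (B.11) completes the proof. ∎

### B.4 Proof of Theorem 4 and Corollary 5 (minimax rate)

We use the standard reduction to testing [12]. The unknown parameter determines the order within the most confident fraction $b$ of the population.

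**The laws.** Fix $b\in(0,1]$, $\alpha\in(0,1/4]$ and an integer $k\ge1$ with $k=1$ or $k\le T/25$. There is a family $\mathcal J$ of $M\ge2$ subsets of $\{1,\dots,T\}$, each of size $k$, such that $|J\setminus J'|\ge k/2$ for $J\ne J'$ and $\log M\gtrsim H(k)$.

For $k=1$, take all singletons. Otherwise take $k$ disjoint groups of $q=\lfloor T/k\rfloor\ge25$ indices, and choose one index from each group. Each choice is within Hamming distance less than $k/2$ of at most $2^kq^{k/2}$ choices. Greedy selection therefore gives $M\ge(q/4)^{k/2}$.

Let $O\sim\mathrm{Bernoulli}(b)$, $\xi\sim\mathrm{Unif}\{\pm1\}^T$ and $V\sim\mathrm{Unif}[-1,1]$ be independent. Define $x$ by
$$g_{t,1/2}(x)=\begin{cases}(\xi_t+V/\sqrt k)/10,&O=1,\\(V-3)/10,&O=0.\end{cases}$$
This gives $x\in(0,1)^T$, because $\beta\operatorname{artanh}(0.4)<1/2$.

Put $Z_J=k^{-1/2}\sum_{t\in J}\xi_t$ and $G_J=\{O=1,\ Z_J+V>0\}$. The set $G_J$ has mass $b/2$. Under $P_J$, the conditional error probability is $1/2-\alpha$ on $G_J$, is $1/2+\alpha$ on the rest of $\{O=1\}$, and is $3/4$ on $\{O=0\}$.

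Let $S_J=k^{-1}\sum_{t\in J}g_{t,1/2}\in\mathcal S$. On $\{O=1\}$ it equals $(Z_J+V)/(10\sqrt k)\ge-0.2$. On $\{O=0\}$ it equals $(V-3)/10\le-0.2$. Hence
$$L(S_J)\le5\max\{1,b\sqrt k\}.\tag{B.13}$$
The error probability is almost surely a nonincreasing function of $S_J$. So $S_J$ minimizes the accepted error mass at every coverage, and in particular it minimizes AURC.

**Separation.** For $J\ne J'$, write $Z_J=Y+X$ and $Z_{J'}=Y+X'$, where $Y$ collects the common indices. The variables $Y,X,X'$ are independent and symmetric, with $\mathbb EY^2\le1/2$ and $\mathbb EX^2=\mathbb EX'^2\ge1/2$.

Chebyshev's inequality gives $\Pr(|Y|\le3/4)\ge1/9$, so $\Pr(|Y+V|\le1/4)\ge1/36$. Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, the Paley–Zygmund inequality gives $\Pr(X>1/4)=\Pr(X'<-1/4)\ge1/8$. Thus $G_J\setminus G_{J'}$ has mass at least $c_1b$, with $c_1=1/2304$.

Now take any scorer. Its acceptance rule at coverage $u$ is the same under every $P_J$. For $u\le b/2$, its excess error mass under $P_J$ is at least $2\alpha$ times the mass it accepts outside $G_J$. Adding these bounds for $J$ and $J'$ gives at least $2\alpha[u-(1/2-c_1)b]_+$.

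Integrating against $du/u$ over $(0,b/2)$ shows that the two excess AURCs sum to at least $2c_1^2\alpha b$. Hence the events
$$\mathcal E_J=\{\text{the output has excess AURC below }c_1^2\alpha b\text{ under }P_J\}$$
are disjoint. Internal randomness of the learner can be appended to the sample without changing any divergence below.

**The complexity term.** Let $P_0$ be the law obtained with $\alpha=0$. The chi-square bound gives $\mathrm{KL}(P_J^N\|P_0^N)\le4Nb\alpha^2$. Apply the variational inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^f$ with $f=\mathbb I_{\mathcal E_J}\log M$. Averaging over $J$, and using Jensen's inequality and disjointness, gives
$$\frac1M\sum_JP_J^N(\mathcal E_J)\le\frac{4Nb\alpha^2+\log(2-1/M)}{\log M}.$$
For $\alpha=\min\{1/4,\sqrt{\log M/(40Nb)}\}$, the right side is at most $0.7$. So under some $P_J$, with probability at least $0.3$, the excess is $\gtrsim\min\{b,\sqrt{bH(k)/N}\}$.

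Let $L'=\min\{L,\sqrt T\}$. Take $b\ge L'/\sqrt T$ from Lem. 7(iii), and set $k=\max\{1,\lfloor L'^2/(25b^2)\rfloor\}$. This $k$ is admissible, and Eq. (B.13) gives $L(S_J)\le L$. By Lem. 7(i), $H(k)\ge H(L'^2/b^2)/50$. The excess is therefore $\gtrsim\rho(L')$.

**The confidence term.** Take $b=k=1$, $J=\{1\}$ and $J'=\{2\}$. Then $L(S_J),L(S_{J'})\le5$ and $\mathrm{KL}(P_J^N\|P_{J'}^N)\le22N\alpha^2$.

The Bretagnolle–Huber inequality [12, Lem. 2.6] implies that $Q(\mathcal E^c)+Q'(\mathcal E)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for every event $\mathcal E$. So under one of the two laws, the excess is at least $c_1^2\alpha$ with probability at least $\frac14e^{-22N\alpha^2}$. Choose
$$\alpha=\min\Big\{\frac14,\sqrt{\frac{\log(1/(4\delta))}{22N}}\Big\}.$$
Since $\delta\le1/8$, the excess is $\gtrsim\min\{1,\sqrt{\zeta/N}\}$ with probability at least $\delta$. Taking the stronger of the two constructions proves Thm. 4. ∎

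**Proof of Corollary 5.** For $L\le5\sqrt T$, Lem. 7(i) gives $\rho(L)\le5\rho(\min\{L,\sqrt T\})$. The lower bound then follows from Thm. 4, applied with $2\delta$.

For the upper bound, taking $b=1$ in Eq. (3.1) gives $\rho(L)\ge\rho(L/5)\ge\min\{1,L/(5\sqrt N)\}$. Hence, for $\kappa\le1/N$,
$$\Psi(L\kappa)\le\min\{1,(L/N)\log(eN)\}\lesssim\rho(L).$$
Now apply Thm. 3 with $\delta/2$, and use Lem. 7(iii) and $0\le\mathrm{AURC}\le1$. ∎
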